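# Synchronization and Instability of Consensus Freezing and Hopping on a Quadratic Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus freezing and consensus hopping are variants of consensus-based optimization with additive noise. Two runs that share their noise and start from translated configurations remain translates of each other. Haug proposed contraction along such translations as a route to uniform-in-time propagation of chaos. We determine how far this contraction extends.

Take $f(x)=|x|^2/2$ in dimension $d\ge2$, with $N$ particles, inverse temperature $\alpha$, stationary variance $\sigma^2$ and effective step $h\in(0,1]$, where $h=1$ is hopping. Put $\theta=h\alpha\sigma^2N^{-2/d}$. Suppose that $N$ and $\alpha\sigma^2$ are large and that $h\ge N^{-2/d}(\log N)^4$. If $\theta$ is below a constant, the two runs approach each other exponentially fast. If $\theta$ is above a larger constant, the Lyapunov exponent is positive, of exact order $h(\log\theta)^2/\theta$, and distinct runs almost surely fail to synchronize.

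For every fixed $N\ge2$ and $h$, instability occurs at all large $\alpha$, whereas the continuous-time $\delta$-CBO scheme never enlarges a translation on this objective. For nonconvex objectives with quadratic growth and a nondegenerate minimizer, the linearized dynamics started around the minimizer shows the same threshold in a joint limit $N,\alpha\to\infty$.

## 1 Introduction

Consensus-based optimization (CBO) [1] searches for the minimizer $x^*$ of an objective $f:\mathbb R^d\to\mathbb R$. It attracts a configuration $x=(x^1,\dots,x^N)$ of particles to the consensus point
$$X^\alpha(x)=\sum_i w_ix^i,\qquad w_i=\frac{e^{-\alpha f(x^i)}}{\sum_je^{-\alpha f(x^j)}}.$$
Haug [2] proves propagation of chaos on finite horizons for three variants with additive noise, which come from [3, 4]. The **$\delta$-CBO scheme** is
$$dX^i_t=-s\lambda\big(X^i_t-X^\alpha(X_t)\big)dt+\sqrt s\,\delta\,dB^i_t .$$
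The **consensus freezing scheme** updates the consensus point only at multiples of $\Delta t$. At these times it satisfies exactly
$$X^i_{k+1}=(1-h)X^i_k+hX^\alpha(X_k)+\sigma\tau\,\xi^i_{k+1},\tag{1.1}$$
where $h=1-e^{-s\lambda\Delta t}$, $\sigma^2=\delta^2/(2\lambda)$, $\tau^2=h(2-h)$, and the $\xi^i_k$ are independent standard Gaussian vectors. The **consensus hopping scheme** is (1.1) with $h=1$.

The constants in [2] grow exponentially with the horizon. The Outlook section of [2] observes that the coupling error is a common translation of all particles. As a starting point for removing the growth, it proposes the hypothesis
$$|X^\alpha(x+z)-X^\alpha(x)|\le(1-c_H)|z|\qquad\text{for all }z\in\mathbb R^d,\tag{H}$$
with $c_H>0$, on a class containing the configurations of the mean-field particles. Its validity is left open, in particular for large $\alpha$ and configurations near $x^*$.

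Taken literally, (H) fails for an elementary reason (Proposition 2.2). A long-time argument could make do with much less, such as contraction on average over the noise and over time. The substantial question is therefore: *do two runs that share their noise forget an initial translation?*

We answer it for $f(x)=|x|^2/2$ and $d\ge2$, in terms of the single parameter
$$\theta=h\alpha\sigma^2N^{-2/d}.$$
Suppose that $N$ and $\alpha\sigma^2$ exceed constants depending on $d$, and that $h\ge N^{-2/d}(\log N)^4$. Theorem 4.5 gives constants $\theta_0<\theta_1$, depending only on $d$, with the following properties.

- If $\theta\le\theta_0$, every translation decays almost surely at exponential rate at least $h/8$.
- If $\theta\ge\theta_1$, the Lyapunov exponent is of exact order $h(\log\theta)^2/\theta$. Two runs that still differ after the first step are then a fixed distance apart for a positive fraction of all time.

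In this range, the translation coupling thus contracts precisely when $N\gtrsim(h\alpha\sigma^2)^{d/2}$, up to a constant factor. Theorem 4.6 shows that every $N\ge2$ and every $h>0$ become unstable once $\alpha$ is large. Theorem 4.8 recovers the threshold for general objectives with a nondegenerate minimizer. It concerns the linearized dynamics, started around $x^*$, as $N\to\infty$ with $\theta$ and $h$ fixed.

The mean-field equation gives no warning of this instability. Its hopping map is $m\mapsto m/(1+\alpha\sigma^2)$, which contracts more strongly as $\alpha$ grows. In the particle system, a large $\alpha$ gives nearly all the weight to the best particle. The consensus point then follows a small translation, and the error hardly changes. It changes appreciably only when the two best particles are almost tied, and at such a tie an infinitesimal error is multiplied by roughly $\theta$.

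The paper is organized as follows. Section 2 collects preliminaries. Section 3 proves one-step contraction and expansion on a good set of configurations. Section 4 removes this restriction and proves the main theorems. Section 5 concludes, and three auxiliary proofs are given in the Supporting Material.

### 1.1 Related Work

The finite-horizon method of [2] builds on [5]. Uniform-in-time estimates are available for classical CBO with small multiplicative noise [6, 7], for a rescaled consensus point [8], and for a kinetic model [9]. For additive noise, [3] proves convergence of the mean-field laws, [10] gives long-time error bounds for a clipped scheme with vanishing steps, and [11] gives finite-sample bounds for hopping. The finite-$N$ stability theory of [12] concerns classical CBO in the directions transverse to translations. To our knowledge, none of these works determines the sign of the Lyapunov exponent along translations.

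The scale $N\asymp\alpha^{d/2}$ is the familiar effective-sample-size threshold of importance sampling [13]. The new features here are the factor $h$ and the instability beyond the threshold. Fahy and Hamann [14] observed an analogous loss of synchronization in randomly driven mechanical systems, when the time between random kicks is increased.

Three general ideas are borrowed. The link between Lyapunov exponents and the two-point motion is classical [15, 16]. Noise is used to bound a logarithmic derivative from below in [17, 18]. The reduction of isotropic matrix products to independent factors appears in [19].

### Notation

- Throughout, $d\ge2$. Unless stated otherwise, $f(x)=|x|^2/2$, and $c,C>0$ depend only on $d$.
- $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. For a configuration, $|x|_\infty=\max_i|x^i|$ and $x+z=(x^1+z,\dots,x^N+z)$.
- $\phi_\tau$ is the density of $\mathcal N(0,\tau^2I)$, and $\phi=\phi_1$.
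- Dividing positions by $\sigma$ replaces $(\alpha,\sigma)$ by $(\alpha\sigma^2,1)$. In lemmas, propositions and proofs we take $\sigma=1$ and write $g=1-h$ and $\beta=\alpha N^{-2/d}$. Thus $\theta=h\beta$ and $h\le\tau^2\le1$.

## 2 Preliminaries

This section derives the equation for the coupling error and records the basic properties of the chain (1.1).

### 2.1 The Coupling Error

Let $X_k$ and $\tilde X_k$ solve (1.1) with the same noise and with $\tilde X_0=X_0+F_0$. The initial data are independent of the noise. Then $\tilde X_k=X_k+F_k$, where
$$F_{k+1}=gF_k+h\big(X^\alpha(X_k+F_k)-X^\alpha(X_k)\big).\tag{2.1}$$
The coupling error of [2] obeys the same recursion along the mean-field particles, with a sampling error added at each step.

Differentiating the weights shows that $z\mapsto X^\alpha(x+z)$ has derivative $I-H(x+z)$, where
$$H(x)=\alpha\sum_iw_i\big(x^i-X^\alpha(x)\big)\nabla f(x^i)^{\top}.$$
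For our quadratic $f$, this is $\alpha$ times the weighted covariance of the particles. Put $J(x)=I-hH(x)$ and $J_k=J(X_k)$. Then
$$F_{k+1}=\int_0^1J(X_k+uF_k)F_k\,du.\tag{2.2}$$

**Definition 2.1.** The *Lyapunov exponent* is $\Lambda=\lim_{K\to\infty}K^{-1}\log\|J_K\cdots J_1\|$. The scheme is *non-synchronizing* if there are $r,\varepsilon>0$ such that, for all initial data with $F_1\ne0$,
$$\liminf_{K\to\infty}\frac1K\#\{k\le K:|F_k|>r\}\ge\varepsilon\quad\text{almost surely.}$$

**Proposition 2.2.**

(a) For every objective, every $\alpha$ and every configuration $x$, (H) fails when $|z|>\operatorname{diam}(x)/c_H$.

(b) For $\delta$-CBO with $f(x)=|x|^2/2$, the translation $F_t$ between two runs has nonincreasing norm, for all $N$ and $\alpha$.

*Proof.* Both $X^\alpha(x+z)-z$ and $X^\alpha(x)$ lie in the convex hull of $x$. Hence $|X^\alpha(x+z)-X^\alpha(x)|\ge|z|-\operatorname{diam}(x)$, which gives (a). For (b), we have $\dot F_t=-s\lambda\int_0^1H(X_t+uF_t)F_t\,du$, and $H$ is positive semidefinite. ∎

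### 2.2 Tools for the Particle Chain

Let $i^*$ index the particle closest to the origin, and let $\sum'$ and $\max'$ range over $j\ne i^*$. Set
$$u_j=\tfrac\alpha2|x^j|^2,\qquad\gamma_j=u_j-u_{i^*},\qquad a_j=2hu_jw_j(1-w_j).$$
For $j\neq i^*$ we have $w_j\le\min\{\frac12,e^{-\gamma_j}\}$. Therefore
$$hu_jw_j\le a_j\le2hu_je^{-\gamma_j},\qquad\|H\|\le\alpha{\sum}'w_j|x^j-x^{i^*}|^2\le8{\sum}'w_ju_j.\tag{2.3}$$
Jensen's inequality gives $\exp(\sum w_iu_i)\le N/\sum e^{-u_i}$. So if at least $n$ particles have norm at most $r$, then
$$|X^\alpha(x)|^2\le\sum_iw_i|x^i|^2\le r^2+\frac2\alpha\log\frac Nn.\tag{2.4}$$

Let $\mathcal F_k$ be the history up to time $k$, and let $\mu_k=gX_{k-1}+hX^\alpha(X_{k-1})$. Given $\mathcal F_{k-1}$, the vector $F_k$ is known and the $X_k^i$ are independent with laws $\mathcal N(\mu_k^i,\tau^2I)$. We write $\mathbb E_\mu$ for expectation under such a product law, and $X=\mu+\tau\xi$.

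**Lemma 2.3.** Let $N\ge2$, $\alpha\ge1$ and $h\in(0,1]$. The chain (1.1) has an invariant law $\pi$, which is equivalent to Lebesgue measure and has all moments. Time averages of $\pi$-integrable functions converge almost surely to their means, from every initial condition. Moreover, $\pi(|\mu|_\infty)\le CN^2/h^2$.

Here $\pi(\psi)$ denotes the stationary mean of a function $\psi$ of $\mu$. The proof is in Section A.

The Furstenberg–Kesten theorem [20] applies to stationary ergodic matrices with $\mathbb E\log^+\|J_1\|<\infty$. It shows that, in stationarity, $\Lambda$ exists almost surely and equals $\lim K^{-1}\mathbb E\log\|J_K\cdots J_1\|$. Since $X_1$ always has a density, the almost sure limit is the same for every initial condition.

## 3 One-Step Estimates on Good Sets

In this section we work under $\mathbb E_\mu$ and treat $h,\tau\in(0,1]$ as unrelated parameters. We restrict to means $\mu$ for which the particles are spread evenly near the minimizer.

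### 3.1 The Good Set

Let $q_j=\phi_\tau(\cdot-\mu^j)$, $q=\sum_jq_j$ and $\bar\mu=N^{-1}\sum_j\mu^j$. Define
$$\mathcal G=\Big\{\mu:\ |\bar\mu|\le2,\ \ \sup_y|q(y)/N-\phi(y-\bar\mu)|\le\eta\Big\}.$$
The constant $\eta\le\frac12\min_{|y|\le3}\phi(y)$ is fixed in Proposition 3.2. On $\mathcal G$ we have $q\le N$ everywhere and $q\ge cN$ on the unit ball. With $N_0=N_0(d)$ large, we impose
$$N\ge N_0,\qquad\tau\ge N^{-1/d}(\log N)^2.\tag{R}$$
Put $t(y)=N^{2/d}|y|^2/2$. Then $u_j=\beta t(X^j)$, and radial integration reads $N\,dy=Ct^{d/2-1}dt$. Finally, put
$$\kappa_j=|X^j||\mu^j|/\tau^2,\qquad L_j=\log(e+\kappa_j).$$

**Lemma 3.1.** Assume (R) and $\mu\in\mathcal G$.

(a) If at most two indices are omitted, then $\prod_l\mathbb P(|X^l|>r)\le C\exp(-cN^{2/d}r^2)$ for all $r>0$.

(b) For every measurable $\psi\ge0$,
$$\mathbb E_\mu{\sum}'L_j\psi(u_j,\gamma_j)\le\frac C\beta\int_0^\infty\!\!\int_0^\infty\psi(\beta t+\gamma,\gamma)\Big(1+t+\frac\gamma\beta\Big)^{d-1}e^{-ct}\,d\gamma\,dt.$$

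*Proof.* (a) For $r\le1$, the product is at most $\exp(2-cNr^d)$, and $Nr^d\ge N^{2/d}r^2-1$. For $r\ge1$, note that $\sum_l\mathbb P(|X^l|\le1)\ge cN$. Hence at least $cN/2$ particles satisfy $\mathbb P(|X^l|\le1)\ge c/2$. These have $|\mu^l|\le C$, so $\mathbb P(|X^l|>r)\le e^{-c'r^2}$ for all $r\ge1$. Since $N\ge N^{2/d}$, the claim follows.

(b) We first show that
$$\sum_jq_j(y)\log\big(e+|y||\mu^j|/\tau^2\big)\le CN(1+t(y)).\tag{3.1}$$
Put $\rho=N^{1/d}|y|$, $b_j=|y-\mu^j|/\tau$ and $b_*=\tau N^{1/d}\ge(\log N)^2$. Then $|y||\mu^j|/\tau^2\le\rho^2+\rho b_j/b_*$. The terms with $b_j\le b_*$ contribute at most $Cq(y)(1+\rho^2)$. In each remaining term $q_j(y)\le Ne^{-b_j^2/2}$, so that term is at most $C(1+\rho^2)$. This proves (3.1).

Now sum over the ordered pairs $(i^*,j)$, located at $y$ and $y'$ with $|y|<|y'|$. Use $q\le N$ at $y$, (3.1) at $y'$, and (a) for the other particles. With $t=t(y)$ and $t'=t(y')$, this gives the bound
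$$C\iint_{t<t'}\psi\big(\beta t',\beta(t'-t)\big)(1+t')(tt')^{d/2-1}e^{-ct}\,dt'\,dt.$$
Substitute $t'=t+\gamma/\beta$. ∎

### 3.2 Contraction

**Proposition 3.2.** There are $\eta,\alpha_0,N_0$ and $\theta_0\le1$, depending only on $d$, with the following property. If (R) holds, $\mu\in\mathcal G$, $\alpha\ge\alpha_0$ and $\theta\le\theta_0$, then
$$\mathbb E_\mu|J(X)v|^2\le1-h/2\qquad\text{for every unit vector }v.$$

*Proof.* Write $J=gI+hG$ with $G=I-H$. Then
$$\mathbb E_\mu|Jv|^2\le1-h+2h\|\mathbb E_\mu G\|+h^2\mathbb E_\mu\|G\|^2.$$
It suffices to prove $\|\mathbb E_\mu G\|\le\frac18$ and $h\,\mathbb E_\mu\|G\|^2\le\frac14$. We distinguish two cases, using a small constant $\beta_0\le1$.

*Case 1: $\beta\le\beta_0$.* Let $n=N\alpha^{-d/2}=\beta^{-d/2}$. For $\psi(y)=1$, $y$ and $yy^\top$, put $Z_\psi=n^{-1}\sum_i\psi(\sqrt\alpha X^i)e^{-u_i}$. Then $H=Z_{yy^\top}/Z_1-Z_yZ_y^\top/Z_1^2$. Each entry of $Z_\psi$ has variance at most $C/n$, and
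$$\mathbb E_\mu Z_\psi=\phi(\bar\mu)\int\psi(y)e^{-|y|^2/2}dy+O(\eta+\alpha^{-1/2}).$$
Also $\phi(\bar\mu)\ge c$. If $\eta$, $1/\alpha$ and $1/n$ are small, Chebyshev's inequality therefore gives $\|G\|\le C(\eta+\alpha^{-1/2}+n^{-1/4})$ outside an event of probability at most $Cn^{-1/2}$.

To control that event, use Jensen's inequality:
$$\|H\|\le2\sum_iw_iu_i\le4\log\sum_iw_ie^{u_i/2}\le4u_{i^*}+4\log^+\sum_ie^{-u_i/2}.$$
The last sum has mean at most $Cn$, and $u_{i^*}\le t(X^{i^*})$ has an exponential tail by Lemma 3.1(a). Thus $\mathbb E_\mu\|G\|^4\le C\log^4(e+n)$. By Cauchy–Schwarz,
$$\mathbb E_\mu\|G\|^2\le C\big(\eta+\alpha^{-1/2}+n^{-1/4}\big)^2+Cn^{-1/4}\log^2(e+n).$$
Fix $\eta$, $\alpha_0$ and $\beta_0$ so that this is at most $1/64$. Both required bounds follow.

*Case 2: $\beta>\beta_0$.* By (2.3) and Jensen's inequality, $\|H\|^2\le64\sum'u_j^2e^{-\gamma_j}$. Lemma 3.1(b) gives
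$$\mathbb E_\mu\|G\|^2\le C\beta.\tag{3.2}$$
This is the second required bound when $\theta_0$ is small.

For the first, let $X^\alpha_{-i}$ be the consensus point without particle $i$. It is independent of $\xi^i$, and $X^\alpha-X^\alpha_{-i}=w_i(X^i-X^\alpha_{-i})$. Gaussian integration by parts yields
$$\mathbb E_\mu G=\frac1\tau\sum_i\mathbb E_\mu\big[X^\alpha(\xi^i)^\top\big]=\frac1\tau\sum_i\mathbb E_\mu\big[w_i(X^i-X^\alpha_{-i})(\xi^i)^\top\big].$$
Let $R_2$ be the second smallest particle norm. By (2.4), both $\sum_iw_i|X^i|$ and $|X^\alpha_{-i}|$ are at most $(R_2^2+2\alpha^{-1}\log N)^{1/2}$. Lemma 3.1(a) gives
$$\mathbb P(R_2>r)\le C(1+Nr^d)\exp(-cN^{2/d}r^2),$$
so $\mathbb E_\mu R_2^2\le CN^{-2/d}$. Moreover, $\alpha^{-1}\le CN^{-2/d}$ and $\mathbb E|\xi|_\infty^2\le C\log N$. Hence
$$\|\mathbb E_\mu G\|\le\frac{C\log N}{\tau N^{1/d}}\le\frac C{\log N}\le\frac18.\qquad∎$$

### 3.3 Expansion

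Define
$$\ell(\mu)=\inf_{|v|=1}\mathbb E_\mu\log|\langle v,J(X)v\rangle|,\qquad\bar\ell(\mu)=\mathbb E_\mu\log^+\|J(X)\|.$$
The difficulty in bounding $\ell$ from below is that $\langle v,Jv\rangle$ can be close to zero. We handle this by rotating one particle about the minimizer, which leaves all weights unchanged.

Given all norms $|X^i|$, the directions $\omega_j=X^j/|X^j|$ are independent. The density of $\omega_j$ is proportional to $\exp(|X^j|\mu^j\cdot\omega/\tau^2)$. On a spherical cap of radius $1/(1+\kappa_j)$, this exponent is within $1$ of its maximum. The density is therefore at most $C(1+\kappa_j)^{d-1}$. Since $d\ge2$, every Borel set $E\subset[-1,1]$ satisfies
$$\mathbb P\big(v\cdot\omega_j\in E\ \big|\ |X^j|,\ (X^l)_{l\ne j}\big)\le C(1+\kappa_j)^{d-1}\operatorname{Leb}(E)^{1/2}.\tag{3.3}$$

**Lemma 3.3.** For all $N\ge2$, $\alpha>0$, $h,\tau\in(0,1]$ and $\mu$,
$$\ell(\mu)\ge\mathbb E_\mu\log^+{\max}'a_j-C\,\mathcal L(\mu),\qquad\bar\ell(\mu)\le\mathbb E_\mu{\sum}'\log(1+8a_j),$$
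where $\mathcal L(\mu)=\mathbb E_\mu\sum'L_j\min\{1,\sqrt{a_j}\}$.

*Proof.* Let $S=\sum'a_j$. By (2.3), $h\|H\|\le8S$, which gives the upper bound.

For the lower bound, let $\ell^*$ be the conditional expectation of $\log|\langle v,Jv\rangle|$ given all norms. As a function of $y=v\cdot\omega_j$ alone, $\langle v,Jv\rangle$ is a quadratic polynomial with leading coefficient $-a_j$. Write it as $-a_j(y-y_1)(y-y_2)$ with complex roots. Integrating the tail bound (3.3) shows that each $\log^-|y-y_l|$ has conditional mean at most $CL_j$. Hence
$$\ell^*\ge\log a_j-CL_j\qquad\text{for every }j.\tag{3.4}$$
There are three cases.

- If $\max'a_j\ge1$, apply (3.4) to the maximizing index.
- If $S\le1/16$, then $h\|H\|\le\frac12$, so $\ell^*\ge-16S\ge-16\sum'\sqrt{a_j}$.
- Otherwise, average (3.4) with the weights $a_j/S\le16a_j$. This gives $\ell^*\ge-16\sum'a_j(|\log a_j|+CL_j)\ge-C'\sum'L_j\sqrt{a_j}$.

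In each case $\ell^*\ge\log^+\max'a_j-C\sum'L_j\min\{1,\sqrt{a_j}\}$. ∎

**Proposition 3.4.** There is $\theta_1=\theta_1(d)$ such that (R), $\mu\in\mathcal G$ and $\theta\ge\theta_1$ imply
$$c\,\frac{(\log\theta)^2}\beta\le\ell(\mu)\le\bar\ell(\mu)\le C\,\frac{(\log\theta)^2}\beta.$$

*Proof.* Note that $\beta\ge\theta$. In the variables of Lemma 3.1(b), (2.3) gives
$$a_j\le2h(\beta t+\gamma)e^{-\gamma}\le e^{(\Gamma-\gamma)/2},\qquad\Gamma:=2\log\big(4\theta(1+t)\big)\le C(1+t)\log\theta.$$
In particular, $\Gamma/\beta\le C(1+t)$. Integrating first in $\gamma$ and then in $t$, we obtain
$$\mathcal L(\mu)\le C\frac{\log\theta}\beta,\qquad\bar\ell(\mu)\le C\frac{(\log\theta)^2}\beta.\tag{3.5}$$

It remains to produce near ties. Write $t_l=t(X^l)$. For $i\ne j$, let $\mathcal A_{ij}$ be the event
$$t_i\in[1,2],\qquad0<\beta(t_j-t_i)\le\tfrac12\log\theta,\qquad\min_{l\ne i,j}t_l>4,\qquad\sum_{l\ne i,j}e^{-\beta(t_l-2)}\le1.$$
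On it, $i=i^*$ and $t_j\le3$, so these events are disjoint. Also $w_j\ge\theta^{-1/2}/3$, and hence $a_j\ge\sqrt\theta/3$ by (2.3).

The last two conditions are independent of $(X^i,X^j)$. We have $\mathbb P(t_l\le4)\le C/(N\tau^d)\le\frac12$ and $\sum_l\mathbb P(t_l\le4)\le C$. So the third condition has probability at least $c$. Conditionally on it, the sum in the fourth has mean at most $C\int_4^\infty e^{-\beta(t-2)}t^{d/2-1}dt\le\frac12$. The fourth condition therefore has conditional probability at least $\frac12$.

The first two conditions describe a set of pairs $(y,y')$ in the unit ball, of volume at least $cN^{-2}(\log\theta)/\beta$. On this set,
$$\sum_{i\ne j}q_i(y)q_j(y')\ge q(y)\big(q(y')-\tau^{-d}\big)\ge cN^2.$$
Thus $\mathbb P(\bigcup\mathcal A_{ij})\ge c(\log\theta)/\beta$, and $\mathbb E_\mu\log^+\max'a_j\ge c(\log\theta)^2/\beta$. For large $\theta_1$, this dominates the term $C\mathcal L(\mu)$ in Lemma 3.3, by (3.5). ∎

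**Remark 3.5.** Take $h=\tau=1$ and all $\mu^i=m$. Then $X$ consists of $N$ samples from the mean-field law $\mathcal N(m,I)$, which is the setting of (H). Let $N\ge N_0$, $\alpha\ge\alpha_0$ and $|m|,|m+z|\le2$. For $\theta\le\theta_0$, Proposition 3.2 gives the local mean-square version
$$\mathbb E|X^\alpha(X+z)-X^\alpha(X)|^2\le\tfrac12|z|^2.$$
For $\theta\ge\theta_1$, Proposition 3.4 shows that the derivative in $z$ expands every direction, even in logarithmic mean.

## 4 Unrestricted Long-Time Estimates

We return to the chain (1.1), so again $\tau^2=h(2-h)$. For fixed $N$ the exponent $\Lambda$ will tend to zero as $\alpha\to\infty$. Losses outside $\mathcal G$ must therefore vanish with $\alpha$ as well, and a small probability alone is not enough.

### 4.1 Preliminaries Revisited

**Lemma 4.1.** Assume (R) and $\alpha\ge\alpha_0$, after enlarging $\alpha_0$ if necessary. Then $\pi(\mu\notin\mathcal G)\le C_pN^{-p}$ for every $p$, where $C_p$ depends only on $d$ and $p$.

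The proof is in Section B.

**Lemma 4.2.** Let $B(\mu)=CN^2\tau^{-3}(1+|\mu|_\infty)^{1/2}$. For all $N\ge2$, $\alpha>0$ and $\mu$,
$$\mathcal L(\mu)\le B(\mu)\frac{\log(e+h\alpha)}\alpha,\qquad\bar\ell(\mu)\le B(\mu)\frac{\log^2(e+h\alpha)}\alpha.$$

*Proof.* A noncentral $\chi^2$ variable with $d\ge2$ degrees of freedom has density at most $\frac12$. Indeed, it is a mixture of central ones, each of which has $\chi^2_2$ as a convolution factor. Hence $u_i$ has density at most $1/(\alpha\tau^2)$. Summing over the possible values of $i^*$ gives
$$\mathbb E_\mu{\sum}'L_j\psi(u_j,\gamma_j)\le\frac N{\alpha\tau^2}\sum_j\mathbb E_\mu\Big[L_j\int_0^\infty\psi(u_j,\gamma)\,d\gamma\Big].$$
By (2.3), $a_j\le be^{-\gamma_j}$ with $b=h\alpha|X^j|^2$. Now use
$$\int_0^\infty\min\{1,\sqrt{be^{-\gamma}}\}\,d\gamma\le2+\log^+b,\qquad\int_0^\infty\log(1+8be^{-\gamma})\,d\gamma\le C\log^2(e+b).$$
Finally, $\log(e+b)\le2\log(e+h\alpha)\log(e+|X^j|^2)$ and $L_j\le C\tau^{-1}\log(e+|X^j||\mu|_\infty)$. The remaining expectations are at most $C(1+|\mu|_\infty)^{1/2}$. ∎

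To pass from infinitesimal to finite translations, define
$$\varphi(x,r,v)=\int_0^1\langle v,J(x+urv)v\rangle\,du,\qquad r\ge0,\ |v|=1.$$
By (2.2), $|F_{k+1}|\ge|F_k|\,|\varphi(X_k,|F_k|,F_k/|F_k|)|$ whenever $F_k\neq0$.

**Lemma 4.3.** There is $C'=C'(d,N,\alpha,h)$ such that, for all $\mu$, $r$ and $v$,
$$\mathbb E_\mu\big(\log|\varphi(X,r,v)|\big)^2\le C'(1+|\mu|_\infty+r)^4.$$

The proof is in Section C.

**Proposition 4.4.** For $N\ge2$ and $\alpha\ge1$ we have $\pi(\ell)\le\Lambda\le\pi(\bar\ell)$. If $\pi(\ell)>0$, the scheme is non-synchronizing.

*Proof.* The upper bound follows from submultiplicativity of the norm. For the lower bound, the direction $v_k$ of $J_{k-1}\cdots J_1v$ is $\mathcal F_{k-1}$-measurable. In stationarity this gives $\mathbb E\log|J_kv_k|\ge\pi(\ell)$, and we sum over $k$.

Now assume $\pi(\ell)>0$. In the rest of the proof, constants may depend on $d,N,\alpha,h$. Let
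$$\ell_r(\mu)=\inf_{r'\le r,\ |v|=1}\mathbb E_\mu\log|\varphi(X,r',v)|.$$
By Lemma 4.3 and uniform integrability, the expectation is continuous in $(r',v)$. Hence $\ell_r\uparrow\ell$ as $r\downarrow0$. For $r\le1$ we also have $|\ell_r|\le C(1+|\mu|_\infty)^2$. By dominated convergence we can fix $r\in(0,1]$ with $\pi(\ell_r)>0$.

Let $\tilde\mu_k=\mu_k+F_k$ and $W_k=C(1+|\mu_k|_\infty+|\tilde\mu_k|_\infty)^2$. Lemma 2.3, applied to each run, gives $\limsup K^{-1}\sum_{k\le K}W_k^2\le M$ for a deterministic $M$.

Assume $F_1\neq0$. By Lemma 4.3, all $F_k$ with $k\ge1$ are nonzero almost surely. The variables $\log|\varphi(X_k,|F_k|,F_k/|F_k|)|$ have conditional second moments at most $W_k^2$. Since $\sum W_k^2/k^2<\infty$, the strong law for martingales replaces them by their conditional means up to an error $o(K)$. Therefore
$$\log|F_{K+1}|\ge\sum_{k\le K}\ell_r(\mu_k)-2\sum_{k\le K}W_k\mathbf 1_{\{|F_k|>r\}}+o(K).$$
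The left side is at most $o(K)$, because $|F_k|\le W_k=O(k)$. The first sum equals $K\pi(\ell_r)+o(K)$. Cauchy–Schwarz now shows that $\{k:|F_k|>r\}$ has lower density at least $\pi(\ell_r)^2/(4M)$. ∎

### 4.2 Freezing and Hopping

**Theorem 4.5.** Let $d\ge2$ and $f(x)=|x|^2/2$. There are positive constants $N_0,\alpha_0,\theta_0,\theta_1,c,C$, depending only on $d$, such that the following holds. Suppose
$$N\ge N_0,\qquad\alpha\sigma^2\ge\alpha_0,\qquad N^{-2/d}(\log N)^4\le h\le1,$$
and put $\theta=h\alpha\sigma^2N^{-2/d}$.

(i) If $\theta\le\theta_0$, then $\Lambda\le-h/8$. For all initial data, $\limsup_kk^{-1}\log|F_k|\le-h/8$ almost surely.

(ii) If $\theta\ge\theta_1$, then the scheme is non-synchronizing and
$$c\,h\frac{(\log\theta)^2}\theta\le\Lambda\le C\,h\frac{(\log\theta)^2}\theta.$$

*Proof.* The assumptions imply (R) and $h\ge1/N$. By Lemma 4.1, $\varepsilon_N:=\pi(\mu\notin\mathcal G)$ decays faster than any power of $N$, uniformly in $\alpha$ and $h$.

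(i) Call step $k$ *good* if both $\mu_k$ and $\mu_k+F_k$ lie in $\mathcal G$. The first condition defining $\mathcal G$ is convex, and the second is invariant under translations. So at a good step, $\mu_k+uF_k\in\mathcal G$ for all $u\in[0,1]$.

Put $Q_k=|F_{k+1}|^2/|F_k|^2$, with $0/0=0$. At a good step, (2.2), Jensen's inequality and Proposition 3.2 give $\mathbb E[Q_k\mid\mathcal F_{k-1}]\le1-h/2$. The product of $Q_k/(1-h/2)$ over the good steps up to time $K$ is thus a nonnegative supermartingale. It is bounded almost surely.

The other steps have upper density at most $2\varepsilon_N$. At every step, $\|H(X_k+z)\|\le\alpha\operatorname{diam}(X_k)^2$ and $h\alpha\le N$. Hence
$$(\log^+Q_k)^2\le4\log^2(1+4N|X_k|_\infty^2)\le CN|X_k|_\infty.$$
By Lemma 2.3, the time average of the right side tends to a limit at most $CN^5$. Cauchy–Schwarz gives
$$\limsup_K\frac1K\log|F_K|^2\le-\frac h2(1-2\varepsilon_N)+CN^{5/2}\varepsilon_N^{1/2}\le-\frac h4$$
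for large $N_0$. The same argument applies to $J_K\cdots J_1v$ for each basis vector $v$, so $\Lambda\le-h/8$.

(ii) Lemma 2.3 gives $\pi(B^2)\le CN^{11}$. Also $\alpha\ge\beta$ and $\log(e+h\alpha)\le C\log N\log\theta$. By Lemmas 3.3 and 4.2 and Cauchy–Schwarz,
$$\pi\big((\ell^-+\bar\ell)\mathbf 1_{\mathcal G^c}\big)\le CN^{11/2}\varepsilon_N^{1/2}(\log N)^2\,\frac{(\log\theta)^2}\beta.$$
The prefactor tends to zero as $N\to\infty$. For large $N_0$, Proposition 3.4 therefore places both $\pi(\ell)$ and $\pi(\bar\ell)$ between constant multiples of $(\log\theta)^2/\beta=h(\log\theta)^2/\theta$. Proposition 4.4 completes the proof. ∎

Instability itself requires neither a large swarm nor a lower bound on the step.

**Theorem 4.6.** Let $d\ge2$, $f(x)=|x|^2/2$, $N\ge2$ and $h\in(0,1]$. There are $\alpha_1,c',C'>0$, depending on $d,N,h,\sigma$, such that for all $\alpha\ge\alpha_1$ the scheme is non-synchronizing and
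$$c'\frac{(\log\alpha)^2}\alpha\le\Lambda\le C'\frac{(\log\alpha)^2}\alpha.$$

*Proof.* The moment bound in Lemma 2.3 is uniform in $\alpha\ge1$. So Lemma 4.2 gives $\pi(\bar\ell)\le C'(\log\alpha)^2/\alpha$ and $\pi(\mathcal L)\le C'(\log\alpha)/\alpha$. There is also an $M$, independent of $\alpha$, with $\pi(|\mu|_\infty\le M)\ge\frac12$.

If $|\mu|_\infty\le M$, all the densities $q_i$ are bounded below on the ball of radius $4$. The event
$$2\le|X^1|^2\le4,\qquad0<u_2-u_1\le\tfrac12\log\alpha,\qquad8<|X^l|^2<10\quad(l\ge3)$$
then has probability at least $c'(\log\alpha)/\alpha$. On it, $i^*=1$ and $a_2\ge hu_2w_2\ge h\sqrt\alpha/N$. Lemma 3.3 yields
$$\pi(\ell)\ge c'\frac{(\log\alpha)^2}\alpha-C'\frac{\log\alpha}\alpha$$
for large $\alpha$. Apply Proposition 4.4. ∎

**Remark 4.7.** The theorems give a lower bound on every Grönwall constant for (2.1). In the setting of Theorem 4.5(ii), start from $\pi$. Suppose that, for some $p>0$, the estimate $\mathbb E|F_K|^p\le C(K)|F_0|^p$ holds for all small deterministic $F_0$. Letting $F_0\to0$ and using Fatou's lemma and Jensen's inequality gives
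$$C(K)\ge e^{pK\pi(\ell)}\ge\exp\big(cpKh(\log\theta)^2/\theta\big).$$
In this regime, exponential growth with the horizon cannot be removed from such an estimate.

### 4.3 Towards General Objectives

We now allow nonconvex objectives as in [2]. We assume that $f$ has a unique minimizer $x^*$, that
$$|f(x)-f(y)|\le C_1(1+|x|+|y|)|x-y|,$$
and that $f(x)-f(x^*)\ge C_3|x|^2$ outside some ball, with $C_3>0$. Such an $f$ is differentiable almost everywhere, so the matrices $J_k$ of Section 2.1 are defined almost surely.

**Theorem 4.8.** Let $d\ge2$ and let $f$ be as above. Suppose also that $f$ is $C^2$ near $x^*$, with positive definite Hessian $A$ at $x^*$. Let the initial particles be independent with law $\mathcal N(x^*,\sigma^2I)$. Fix $h\in(0,1]$ and $\theta>0$, and let $N\to\infty$ with
$$h\alpha\sigma^2(\det A)^{1/d}N^{-2/d}=\theta.$$
Then, for every $K\ge1$ and $v\ne0$,
$$\frac{|A^{1/2}J_K\cdots J_1v|}{|A^{1/2}v|}\longrightarrow\zeta_1\cdots\zeta_K\quad\text{in law},$$
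where the $\zeta_k$ are i.i.d. with a law depending only on $(d,h,\theta)$. If $\theta\le\theta_0$, then $\mathbb E\zeta_1^2\le1-h/2$. If $\theta\ge\theta_1$, then
$$c\,h(\log\theta)^2/\theta\le\mathbb E\log\zeta_1\le C\,h(\log\theta)^2/\theta.$$

*Proof.* Normalize $x^*=0$, $f(0)=0$ and $\sigma=1$, and put $\beta=\theta/h$. Let $T_N=N^{1/d}(\det A)^{-1/(2d)}A^{1/2}$, so that $\det T_N=N$. The functions $f_N=\alpha f\circ T_N^{-1}$ converge to $\beta|y|^2/2$ in $C^1$ on compact sets. They satisfy $f_N(y)\ge c_f|y|^2$ and $|\nabla f_N(y)|\le C_f|y|$, with constants independent of $N$.

Write $X^i_k=m_k+Y^i_k$, where $m_0=0$,
$$Y_{k+1}=gY_k+\tau\xi_{k+1},\qquad m_{k+1}=gm_k+hX^\alpha(X_k).\tag{4.1}$$
The $Y^i$ are independent stationary Gaussian sequences. The probability that $T_NY^i_k$ lies in a given bounded set at two different times $k\le K$ is $O(N^{-2})$. Computing Laplace functionals shows that the point processes $\{T_NY^i_k\}_i$, $0\le k\le K$, converge jointly to independent Poisson processes $\Pi_k$ of intensity $\phi(0)$.

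The intensities before the limit are at most $\phi(0)$. So the mean of $\sum_{|y|>L}(1+|y|)^2e^{-c_f|y|^2/2}$ over these points tends to zero as $L\to\infty$, uniformly in $N$. This controls the tails of all sums defining $X^\alpha$ and $H$, uniformly over bounded translations. By induction on $k$ we obtain, jointly in law,
$$T_Nm_k\to M_k,\qquad T_NJ_kT_N^{-1}\to I-hH_\beta(\Pi_k+M_k).$$
Here $M_k$ is a function of $\Pi_0,\dots,\Pi_{k-1}$, and $H_\beta$ is $\beta$ times the covariance under the weights $e^{-\beta|y|^2/2}$.

Translation invariance of $\Pi_k$ makes the limiting matrices i.i.d. By rotation invariance, the law of $|(I-hH_\beta(\Pi_1))e|$ is the same for every unit vector $e$. The successive norm ratios are therefore i.i.d. with this law, which is the law of $\zeta_1$.

The same law is the limit of $|J(X)e|$ in Section 3 for $\mu=0$ and $\tau=1$, and this $\mu$ belongs to $\mathcal G$. The upper bounds follow from Propositions 3.2 and 3.4 and Fatou's lemma. For $\theta\ge\theta_1$, the variables $\log^+|J(X)e|$ are uniformly integrable by (3.2). Fatou's lemma for the negative parts then gives $\mathbb E\log\zeta_1\ge\limsup_N\ell(0)$, and Proposition 3.4 supplies the lower bound. ∎

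### 4.4 Comparison and Outlook

The table summarizes the results for the quadratic objective. The two middle rows assume the hypotheses of Theorem 4.5.

| Scheme | Regime | Translation error |
|---|---|---|
| $\delta$-CBO | all $N$ and $\alpha$ | never increases |
| Freezing, hopping | $\theta\le\theta_0$ | decays at rate at least $h/8$ |
| Freezing, hopping | $\theta\ge\theta_1$ | $\Lambda\asymp h(\log\theta)^2/\theta$, no synchronization |
| Freezing, hopping | fixed $N\ge2$ and $h$, large $\alpha$ | $\Lambda\asymp(\log\alpha)^2/\alpha$, no synchronization |

These results concern individual runs. They are consistent with the stability of the laws for arbitrary time steps in [3]. They also do not refute uniform-in-time propagation of chaos for fixed $\alpha$ and $N\to\infty$, since $\theta\to0$ in that limit.

We have not located the transition within $[\theta_0,\theta_1]$, nor determined the threshold for steps below $N^{-2/d}(\log N)^4$. The case $d=1$, and non-quadratic objectives at fixed $N$, are also not covered.

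## 5 Conclusion

The translation hypothesis of [2] is false as stated, but a local mean-square version holds for the quadratic objective when there are enough particles. In the range of Theorem 4.5, the required number is of order $(h\alpha\sigma^2)^{d/2}$. Equivalently, pathwise stability imposes the step-size restriction $h\lesssim N^{2/d}/(\alpha\sigma^2)$, which has no counterpart in the mean-field equation. Beyond it, synchronously coupled runs do not converge to each other, so no argument that implies such convergence can apply.

## Supporting Material

### A Proof of Lemma 2.3

We use the following form of [21, Theorems 11.3.4, 14.3.7 and 17.1.7]. Let an irreducible chain with kernel $P$ satisfy $PV\le V-U+b$, with finite $V,U\ge0$ and a constant $b$. Suppose that the sublevel sets of $U$ are small sets on which $V$ is bounded. Then the chain is positive Harris recurrent, $\pi(U)\le b$, and the strong law holds from every initial condition.

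Our chain has a positive Gaussian transition density. So it is irreducible, any invariant law is equivalent to Lebesgue measure, and the sets on which $|\mu|_\infty$ is bounded are small.

Put $V(\mu)=N^{-1}\sum_l|\mu^l|^2$ and $\mu'=gX+hX^\alpha(X)$. Convexity and (2.4) give
$$V(\mu')\le V(X)-h\Big(V(X)-\min_l|X^l|^2\Big)+2\log N.$$
Choose $i$ with $|\mu^i|=|\mu|_\infty$ and any $j\ne i$. Set
$$D=\min\Big\{\big||X^i|^2-|X^j|^2\big|,\ \tau|\mu|_\infty\Big\}.$$
The bracket above is at least $D/N$. Replacing $\xi^i$ by $-\xi^i$ changes $|X^i|^2$ by $4\tau\mu^i\cdot\xi^i$ in absolute value. By symmetry and the triangle inequality,
$$2\,\mathbb E_\mu D\ge\mathbb E\min\{4\tau|\mu^i\cdot\xi^i|,\tau|\mu|_\infty\}\ge\tfrac23\tau|\mu|_\infty.$$
Thus $V(\mu')\le V(\mu)+\Delta$ with $\Delta=V(X)-V(\mu)-hD/N+2\log N$, and
$$\mathbb E_\mu\Delta\le d+2\log N-\frac{h\tau}{3N}|\mu|_\infty,\qquad|\Delta|\le C_N(1+|\mu|_\infty)(1+|\xi|_\infty^2).$$
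The first bound gives positive Harris recurrence and $\pi(|\mu|_\infty)\le3N(d+2\log N)/(h\tau)\le CN^2/h^2$.

For an integer $p\ge2$, expanding $(V+\Delta)^p$ gives
$$\mathbb E_\mu V(\mu')^p\le V(\mu)^p-c'|\mu|_\infty^{2p-1}+C',$$
with constants depending on $d,N,h,p$. Hence all moments are finite. ∎

### B Proof of Lemma 4.1

Start from independent standard Gaussian particles and use the decomposition (4.1), with $m_0=0$. Let $\mathcal E$ be the set of configurations $Y$ with the following three properties.

1. Every ball of radius $\frac18$ centred in the closed unit ball contains at least $c_0N$ of the $Y^i$.
2. $|N^{-1}\sum_iY^i|\le\eta/2$.
3. $\sup_y|N^{-1}\sum_i\phi_\tau(y-gY^i)-\phi(y)|\le\eta/2$.

For a small $c_0=c_0(d)$, the first two fail with probability at most $Ce^{-cN}$, by a finite covering and standard concentration.

In the third, the summands have mean $\phi(y)$, are bounded by $\tau^{-d}$, and are $N^2$-Lipschitz. Bernstein's inequality bounds the probability of a deviation $\eta/4$ at a fixed $y$ by $2e^{-cN\tau^d}\le2e^{-c(\log N)^4}$. Take a union bound over a net of polynomial size in $\{|y|\le2N\}$. Outside this ball both terms are negligible when $|Y|_\infty\le N$. It follows that $\mathbb P(Y_k\notin\mathcal E)\le C_pN^{-p}$ for every $p$.

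Suppose $Y_k\in\mathcal E$. By the first property, at least $c_0N$ particles satisfy $|X^i_k|\le(|m_k|-1)^++\frac18$. For large $\alpha_0$, (2.4) gives $|X^\alpha(X_k)|\le(|m_k|-1)^++\frac14$. Hence
$$|m_{k+1}|\le|m_k|-h\min\{|m_k|,1\}+h/4.$$
In all cases, $|m_{k+1}|\le|m_k|+h|Y_k|_\infty$. So $D_k=(|m_k|-\frac12)^+$ satisfies
$$D_{k+1}\le D_k-\frac h2\mathbf 1_{\{|m_k|>1,\ Y_k\in\mathcal E\}}+h|Y_k|_\infty\mathbf 1_{\{Y_k\notin\mathcal E\}}.$$
Summing, taking expectations and using Cauchy–Schwarz, we obtain
$$\frac1K\sum_{k<K}\mathbb P(|m_k|>1)\le\mathbb E\big[(1+2|Y_0|_\infty)\mathbf 1_{\{Y_0\notin\mathcal E\}}\big]\le C_p'N^{-p}.$$

Finally, $\mu_{k+1}=m_{k+1}+gY_k$. If $Y_k\in\mathcal E$ and $|m_{k+1}|\le1$, the last two properties give $\mu_{k+1}\in\mathcal G$, because $\phi$ is $1$-Lipschitz. By Lemma 2.3, the time average of $\mathbb P(\mu_k\notin\mathcal G)$ converges to $\pi(\mu\notin\mathcal G)$. ∎

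### C Proof of Lemma 4.3

Constants here depend on $d,N,\alpha,h$. Since $|\varphi|\le1+\alpha\operatorname{diam}(X)^2$, only $\log^-|\varphi|$ needs attention. By Fatou's lemma we may assume $r>0$.

Condition on $R=|X^1|$ and on $X^2,\dots,X^N$. This fixes the weights $w_i$. Put
$$D=1+r+|X|_\infty,\qquad b=\alpha r,\qquad y=v\cdot X^1\in[-R,R].$$
Translation by $rv$ multiplies $w_i$ by $e^{-bv\cdot X^i}$, up to normalization. The new weight of the first particle is
$$\chi(y)=\frac1{1+Qe^{by}},\qquad Q=\frac1{w_1}\sum_{i\ge2}w_ie^{-bv\cdot X^i}.$$
Consequently,
$$\varphi=1+\frac hr\big[(y-y_0)\chi(y)-w_1y+y_1\big],$$
where $y_0$ and $y_1$ do not depend on $y$, and $y_0$ is a convex combination of the $v\cdot X^i$, $i\ge2$. Each of $w_1$, $\chi$, $1-\chi$ and $Qe^{by}$ is at least $e^{-CD^2}$.

We use the elementary sublevel bound: if $|\psi''|\ge a$ on an interval, then $\{|\psi|\le\varepsilon\}$ has length at most $C\sqrt{\varepsilon/a}$ in that interval. Let $\varepsilon\le1$.

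If $2bD\le1$, then
$$\varphi''=-h\alpha\chi(1-\chi)\big[2-b(y-y_0)(1-2\chi)\big].$$
The bracket is at least $1$, so $|\varphi''|\ge e^{-CD^2}$.

If $2bD>1$, put $l(y)=1+\frac hr(y_1-w_1y)$. Then
$$\frac\varphi\chi=\frac hr(y-y_0)+(1+Qe^{by})\,l,\qquad\Big(\frac\varphi\chi\Big)''=Qe^{by}(b^2l+2bl').$$
The last factor is affine with slope $-h\alpha bw_1$. Hence $|(\varphi/\chi)''|\ge e^{-CD^2}|y-y_2|$ for some $y_2$. Remove the interval $|y-y_2|\le\varepsilon^{1/3}$, and apply the sublevel bound to $\varphi/\chi$ on the at most two remaining intervals.

In both cases, $\operatorname{Leb}\{y:|\varphi|\le\varepsilon\}\le e^{CD^2}\varepsilon^{1/3}$. By (3.3), the conditional probability of $\{|\varphi|\le\varepsilon\}$ is at most
$$e^{CD^2}(1+\kappa_1)^{d-1}R^{-1/2}\varepsilon^{1/6}.$$
Integrating this tail bounds the conditional mean of $(\log^-|\varphi|)^2$ by $C(D^2+L_1+\log^-R)^2$. Since $X^1$ has a bounded density, the expectation of this quantity is at most $C(1+|\mu|_\infty+r)^4$. ∎
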